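# High-Dimensional Experimental Design at the Average Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The RIPS procedure of Camilleri, Katz-Samuels and Jamieson turns a continuous experimental design into $\tau$ measurements even when $\tau$ is far below the dimension. Its stochastic error scales with $\sqrt{B^2+\sigma^2}$, where $B$ bounds every reward and $\sigma^2$ every noise variance. We give a two-batch procedure that replaces these maxima by the *average* residual variance under the design, at the cost of a tail remainder. The guarantee holds for all target directions at once, needs only finite variances, and does not tie $\tau$ to the dimension. It is never worse than that of RIPS beyond an absolute constant, and its leading constant approaches the optimal one. On a family of instances where we determine the minimax rates, it attains error $\widetilde O(\tau^{-1/2})$ while every one-batch design, with any estimator, incurs $\Omega(\tau^{-1/4})$. We also replace the union bound over directions by a Gaussian width, and improve the sample complexity of pure exploration in kernel bandits.

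## 1 Introduction

A learner is given a finite set of arms $\mathcal X$. At time $t$ it pulls $x_t\in\mathcal X$ and observes $y_t=\mu_{x_t}+\xi_t$. We study two objectives.

**Estimation.** Given a budget $\tau$ and a finite set of directions $\mathcal V$, estimate $\langle\theta_*,v\rangle$ for all $v\in\mathcal V$, where $\theta_*$ is the parameter in Assumption 1.

**Pure exploration.** With probability $1-\delta$ and few pulls, return an item of a finite set $\mathcal Z$ whose reward is nearly maximal.

**Assumption 1.** A feature map $\phi$ into a Hilbert space $\mathcal H$ is known, and $|\mu_x-\langle\theta_*,\phi(x)\rangle|\le h$ on $\mathcal X$ for some unknown $\theta_*\in\mathcal H$ and $h\ge0$.

**Assumption 2.** $|\mu_x|\le B$ on $\mathcal X$ for a known $B$.

**Assumption 3.** Given the past and $x_t=x$, the law of $\xi_t$ depends only on $x$. It has mean zero and variance $\sigma_x^2\le\sigma^2$.

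This is the model of Camilleri et al. (2021), with two clarifications. We make explicit the stationarity that their i.i.d. robust mean estimates use, and we let the noise law vary between arms.

### 1.1 Continuous designs and the cost of rounding

Fix a design $\lambda\in\triangle_{\mathcal X}$ and $\gamma\ge0$, and put
$$A=A^{(\gamma)}(\lambda)=\sum_x\lambda_x\phi(x)\phi(x)^\top+\gamma I,\qquad f_v(x)=\langle v,A^{-1}\phi(x)\rangle .$$
If $\gamma=0$, we require $\mathcal V\subset\operatorname{range}(A)$ and use the pseudo-inverse. We write $\mathbb E_\lambda$ for expectation over an arm $x\sim\lambda$ and its response $y=\mu_x+\xi$. The corresponding $L_2$ and $L_\infty$ norms are $\|\cdot\|_\lambda$ and $\|\cdot\|_\infty$. One always has $\|f_v\|_\lambda\le\|v\|_{A^{-1}}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

**Deterministic rounding.** Procedures such as that of Allen-Zhu et al. (2017) need $\tau$ to exceed the dimension, or the effective dimension if the problem is first projected.

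**Stochastic rounding.** The inverse propensity score (IPS) estimator of Tao et al. (2018) samples from $\lambda$ and averages $f_v(x_t)y_t$. RIPS uses a robust mean instead. By Theorem 1 of Camilleri et al. (2021), if $\tau\gtrsim\log(|\mathcal V|/\delta)$, then with probability $1-\delta$ its estimates satisfy
$$|W^{(v)}-\langle\theta_*,v\rangle|\le\|v\|_{A^{-1}}\Big(\sqrt\gamma\|\theta_*\|+h+c_0\sqrt{\tfrac{(B^2+\sigma^2)\log(2|\mathcal V|/\delta)}{\tau}}\Big)\quad\text{for all }v\in\mathcal V. \tag{1}$$

To our knowledge, (1) is still the best general guarantee for budgets below the effective dimension. The maxima $B$ and $\sigma$ enter because some $f_v$ may be concentrated on the arms with the largest responses. When $\tau$ is small, most arms are never pulled, so one cannot learn the response sizes arm by arm and then redesign.

### 1.2 Main contributions

- We replace $B^2+\sigma^2$ in (1) by
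$$s^2=\sum_x\lambda_x\sigma_x^2+\min_{u\in U}\|\mu-u\|_\lambda^2,$$
where $U$ is any chosen space of functions whose dimension is at most $\tau$ divided by logarithmic factors (Theorem 1). The bound gains a remainder that is at most of the order of the stochastic term in (1), and is $O(1/\tau)$ for bounded noise.
- We replace the union bound over $\mathcal V$ by a Gaussian width (Corollary 1).
- The leading term is optimal, including its constant, for every design and direction (Theorem 2). Both the remainder and the second batch are necessary: no one-batch procedure has our guarantee (Theorem 3).
- We reduce the reward-dependent part of the sample complexity of pure exploration, in some cases by a polynomial factor (Theorem 4).

## 2 Pilot-Reweighted Inverse Propensity Score (PRIPS) estimator

Let $r=y-g(x)$ be the residual of a fitted function $g$, and let $D_v=f_v^2/\|f_v\|_\lambda^2$. For a single direction, one can sample from $\lambda D_v$. The importance-weighted estimate of $\mathbb E_\lambda[f_vr]$ then has second moment at most $\|f_v\|_\lambda^2\|r\|_\lambda^2$. This is the familiar length-squared sampling.

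Our starting point is that one distribution achieves this bound for all directions together. Let $F$ maximize $\mathbb E_\lambda[r^2\log F]$ over mixtures of the $D_v$. The first-order condition reads
$$\mathbb E_\lambda[r^2D_v/F]\le\mathbb E_\lambda[r^2]\qquad\text{for every }v\in\mathcal V, \tag{2}$$
which is the desired bound under the design $\lambda F$. The mixture has $|\mathcal V|$ unknown weights, but a pilot sample can enforce a truncated form of (2) at a cost logarithmic in $|\mathcal V|$.

> **Algorithm 1: PRIPS for experimental designs in an RKHS**
>
> **Input:** $\lambda,\gamma,\mathcal V,\tau,\delta$; a number $\eta\in(0,\frac1{10}]$; weights $\pi_v>0$ with $\sum_v\pi_v\le1$ (by default $1/|\mathcal V|$); a space $U$ of functions of $x$, of dimension $k\ge0$, with $L_2(\lambda)$-orthonormal basis $\psi=(\psi_1,\dots,\psi_k)$.
>
> Set $n=\lfloor\eta\tau\rfloor$, $n'=\tau-3n$, and
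> $$\ell=\log\tfrac8\delta,\quad L_v=\ell+\log\tfrac1{\pi_v},\quad L=\max_vL_v,\quad M=\tfrac{\eta^2n}{3\ell},\quad\beta_v=\tfrac{L_v}{\eta n}.$$
> Set $\kappa_x=\frac12\lambda_x(1+\|\psi(x)\|^2/k)$, or $\kappa=\lambda$ if $k=0$. Let $\omega(x)=\lambda_x/\kappa_x$.
>
> **First batch.** Pull $3n$ arms i.i.d. from $\kappa$. Steps 1–3 each use their own $n$ observations.
>
> 1. *Fit.* Form $J=\lceil32L\rceil$ blocks of size $m=\lfloor n/J\rfloor$. On each block, minimize $\sum_i\omega(x_i)(y_i-u(x_i))^2$ over $u\in U$. Let $g$ be the pointwise median of the fits, clipped to $[-B,B]$. If $k=0$, let $g=0$. Put $r=y-g(x)$.
> 2. *Scale.* Let $Z_t=\min\{\omega r^2/t,M\}$. Let $\hat s^2$ be the least $t\ge0$ at which the sample mean of $Z_t$ is at most $1-\eta$. Put $Z=Z_{\hat s^2}$.
> 3. *Reweight.* Start from $w_{1,v}=\pi_v$. For $i=1,\dots,n$, let $F_i$ be the mixture of the $D_v$ with weights proportional to $w_{i,v}\beta_v/(1+\beta_v)$, and set
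> $$X_{i,v}=\frac{ZD_v}{F_i},\qquad w_{i+1,v}=w_{i,v}\,\frac{1+\beta_vX_{i,v}(x_i,y_i)}{1+\beta_v}.$$
>
> **Second batch.** Put $F=\frac1n\sum_iF_i$ and pull $n'$ arms i.i.d. from $q=\lambda F$.
>
> **Return**, with $\alpha_v=\sqrt{2L_v/n'}\big/(\hat s\|f_v\|_\lambda)$,
> $$W^{(v)}=\mathbb E_\lambda[f_vg]+\frac1{\alpha_vn'}\sum_{t=1}^{n'}\operatorname{arsinh}\Big(\alpha_v\frac{f_v(x_t)(y_t-g(x_t))}{F(x_t)}\Big).$$

We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. A direction with $\|f_v\|_\lambda=0$ receives $W^{(v)}=0$ and is left out of Step 3. If $\hat s=0$, the sum in $W^{(v)}$ is dropped.

Define
$$\bar\sigma^2=\sum_x\lambda_x\sigma_x^2,\qquad b=\min_{u\in U}\|\mu-u\|_\lambda,\qquad s^2=\bar\sigma^2+b^2 .$$
For a function $Y$ of $(x,y)$, the mass that it can place on an event of probability $p$ is
$$\mathsf T_p(Y)=\sup\big\{\mathbb E_\lambda[|Y|e]:\ 0\le e\le1,\ \mathbb E_\lambda e\le p\big\}\le\min\big\{\sqrt p\,\|Y\|_\lambda,\ p\|Y\|_\infty\big\}. \tag{3}$$

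**Theorem 1.** *Let $\tau\ge1/\eta$, and suppose that $k=0$ or $k\log(2k)\le c\eta^3\tau/L$. Put $p_v=20L_v/(\eta^3\tau)$. With probability at least $1-\delta$, for all $v\in\mathcal V$,*
$$|W^{(v)}-\langle\theta_*,v\rangle|\le\|v\|_{A^{-1}}\Big(\sqrt{\gamma\|\theta_*\|^2+h^2}+(1+8\eta)\,s\sqrt{\tfrac{2L_v}{\tau}}\Big)+\mathrm{Rem}_v,$$
*where*
$$\mathrm{Rem}_v=\mathsf T_{p_v}(f_v\xi)+\min\Big\{2B\,\mathsf T_{p_v}(f_v),\ \|v\|_{A^{-1}}\big(2b+\sigma\sqrt{p_v}\big)\Big\}.$$

*Proof sketch.* Steps 1 and 2 give $\hat s\le(1+O(\eta))s$ and $\mathbb E_\kappa Z\le1$. The total weight in Step 3 is then a supermartingale, so no weight grows by more than a factor $e^{L_v}$. A direction that violated (2) substantially would see its weight grow faster than this. Hence (2) holds up to a factor $1+O(\eta)$ outside an exceptional event of probability $p_v$. The arsinh estimate pays for the second moment off that event and only for the first moment on it. Appendix A gives the full proof.

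### 2.1 Practical implementation

The algorithm does not use $\sigma$, $s$, $h$ or $\|\theta_*\|$. When the directions are combinations of feature vectors, the values $f_v(x)$ come from kernel evaluations (Camilleri et al., 2021, Lemma 1). Given these values, the reweighting and the estimates take $O((\tau+|\mathcal X|)|\mathcal V|)$ operations.

If a single parameter estimate is wanted, one can minimize $\max_v|\langle\theta,v\rangle-W^{(v)}|/\|v\|_{A^{-1}}$ as RIPS does. By the triangle inequality, this at most doubles the largest normalized error.

Let $(\nu_j,e_j)$ be the eigenpairs of $A^{(0)}(\lambda)$ in decreasing order. A natural choice is $U=\operatorname{span}\{\langle e_j,\phi(\cdot)\rangle:j\le k\}$. Projecting $\theta_*$ onto $e_1,\dots,e_k$ gives
$$b\le\min\big\{\|\mu\|_\lambda,\ h+\sqrt{\nu_{k+1}}\,\|\theta_*\|\big\}. \tag{4}$$

### 2.2 Comparison to RIPS, IPS and deterministic rounding

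Take $\eta=1/10$ and uniform weights, so that $L=\log(8|\mathcal V|/\delta)$.

**RIPS.** We have $s^2\le B^2+\sigma^2$, and (3) gives $\mathrm{Rem}_v\lesssim(B+\sigma)\|v\|_{A^{-1}}\sqrt{L/\tau}$. Thus Theorem 1 implies (1) up to a constant.

On any fixed instance, moreover, $\mathrm{Rem}_v=o(\tau^{-1/2})$. This follows from $\mathsf T_p(Y)\le pt+\sqrt p\,\|Y\mathbf 1\{|Y|>t\}\|_\lambda$ with $t=p^{-1/4}$, and it holds for every fixed $\eta$.

**IPS.** If $|\xi|\le B$, the stochastic error is at most a constant times
$$s\,\|v\|_{A^{-1}}\sqrt{L/\tau}+B\|f_v\|_\infty L/\tau. \tag{5}$$
The second term is the Bernstein term of IPS. The first now involves an average where IPS has a maximum.

**Deterministic rounding.** Let $\tilde d$ be the number of eigenvalues above $\gamma$. If $\tau\gtrsim L(1+\tilde d\log(2+\tilde d))$, we may take $k=\tilde d$. By (4), the error is then $\lesssim\|v\|_{A^{-1}}(\sqrt\gamma\|\theta_*\|+h+\sigma\sqrt{L/\tau})$, which does not involve $B$. This is the guarantee that rounding gives under sub-Gaussian noise. Rounding needs logarithmically fewer samples to reach it.

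### 2.3 Replacing the union bound

Nonuniform weights make chaining possible. Let $(G_v)_{v\in\mathcal V}$ be centered Gaussian with covariance $\langle v,A^{-1}v'\rangle$, and put
$$\Gamma=\mathbb E\max_v|G_v|+\sqrt\ell\,\max_v\|v\|_{A^{-1}},\qquad\Lambda=\max_v\|f_v\|_\infty .$$

**Corollary 1.** *Let $\tau\ge10$ and $L=\log(8|\mathcal V|/\delta)$, and suppose that $k=0$ or $k\log(2k)\le c\tau/L$. There is a two-batch procedure such that, with probability at least $1-\delta$, for all $v\in\mathcal V$,*
$$|W^{(v)}-\langle\theta_*,v\rangle|\le\|v\|_{A^{-1}}\sqrt{\gamma\|\theta_*\|^2+h^2}+C(\sigma+b)\frac\Gamma{\sqrt\tau}+CB\min\Big\{\frac\Gamma{\sqrt\tau},\frac{\Lambda L}\tau\Big\}.$$

### 2.4 Lower bounds

A *sequential* procedure may choose each arm using all earlier responses. A *one-batch* procedure chooses all its arms, possibly at random, before seeing any response.

**Theorem 2.** *Let $\gamma=h=0$. Fix any $\mathcal X,\phi,\lambda,\tau$, any nonzero $v\in\operatorname{range}(A)$, and $\bar\sigma,z>0$. There are two instances with Gaussian noise, average variance $\bar\sigma^2$ and $\|\mu\|_\lambda^2=z^2\bar\sigma^2/\tau$, with the following property. On one of them, any given sequential procedure misestimates $\langle\theta_*,v\rangle$ by at least $z\bar\sigma\|v\|_{A^{-1}}/\sqrt\tau$ with probability at least $\mathbb P(\mathcal N(0,1)>z)$.*

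On these instances $s^2\le\bar\sigma^2(1+z^2/\tau)$, and failure probability $\delta$ corresponds to $z\sim\sqrt{2\log(1/\delta)}$. So the constant $\sqrt2$ in Theorem 1 cannot be lowered.

Next let $\mathcal X$ be the standard basis of $\mathbb R^d$, with $\phi$ the identity and no noise. Split the coordinates into $N$ equal groups, and let $\langle\theta,v_j\rangle$ be the mean of group $j$. For an integer $1\le K\le N$, consider the instances
$$\theta_*\in[-1,1]^d,\qquad\|\theta_*\|^2\le Kd/N. \tag{6}$$
Let $\epsilon_{\rm seq}$ and $\epsilon_{\rm one}$ be the smallest bounds on $\max_j|W^{(v_j)}-\langle\theta_*,v_j\rangle|$ that sequential and one-batch procedures can guarantee over (6) with probability $1-\delta$.

**Theorem 3.** *Let $\delta\le\min\{1/64,1/N\}$, $l=\log(1/\delta)$, $\tau\ge\max\{10,Nl\}$ and $d\ge CN\tau^2$. Then*
$$\epsilon_{\rm seq}\asymp\sqrt{\frac{Kl}\tau}+\frac{Nl}\tau,\qquad\epsilon_{\rm one}\asymp\sqrt{\frac{Nl}\tau},$$
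*and PRIPS attains the first rate.*

The two terms of $\epsilon_{\rm seq}$ are those of (5). For $K=1$, $\delta=1/\tau$ and $N\approx\sqrt{\tau/l}$, the two rates are $(l/\tau)^{1/2}$ and $(l/\tau)^{1/4}$. For $K=N$ they coincide, so the order of (1) cannot be improved in terms of its own parameters alone.

Our upper bound does not need the groups to be disjoint. For any family of groups of size at least $d/N$, with arbitrary overlaps, (5) gives error $\lesssim\sqrt{KL/\tau}+NL/\tau$.

## 3 Algorithms for Kernelized Bandits

We now use PRIPS for pure exploration, within the elimination scheme of Fiez et al. (2019) and Camilleri et al. (2021). Assume that $\sigma$ is known and that Assumptions 1 and 2 also hold on $\mathcal Z$. Let $z_*$ maximize $\langle\theta_*,\phi(z)\rangle$ over $\mathcal Z$, and let $\Delta_z=\langle\theta_*,\phi(z_*)-\phi(z)\rangle$. Fix a tolerance $\epsilon>0$.

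For $S\subseteq\mathcal Z$, let $\mathcal V_S=\phi(S)-\phi(S)$. Let $\lambda_S$ minimize $\max_{v\in\mathcal V_S}\|v\|^2_{A^{(\gamma)}(\lambda)^{-1}}$, with minimum value $V_S$. Let $\Lambda_S=\max_{v\in\mathcal V_S}\|f_v\|_\infty$ under this design, and let $\Delta_S=\max\{\epsilon,\max_{z\in S}\Delta_z\}$. Define
$$\rho^*=\inf_\lambda\max_{z\in\mathcal Z}\frac{\|\phi(z_*)-\phi(z)\|^2_{A^{(\gamma)}(\lambda)^{-1}}}{\max\{\epsilon,\Delta_z\}^2},\qquad
\rho_\mu=\max_{S\ni z_*}\Big[\frac{V_S\|\mu\|^2_{\lambda_S}}{\Delta_S^2}+\min\Big\{\frac{B\Lambda_S}{\Delta_S},\frac{B^2V_S}{\Delta_S^2}\Big\}\Big].$$
The triangle inequality gives $V_S\le4\Delta_S^2\rho^*$, and hence $\rho_\mu\le8B^2\rho^*$.

> **Algorithm 2: PRIPS for pure exploration**
>
> Set $\mathcal Z_1=\mathcal Z$ and $\epsilon_j=B2^{-j}$. For $j=1,2,\dots$, while $8\epsilon_j>\epsilon$ and $|\mathcal Z_j|>1$:
>
> 1. For $i=1,2,\dots$, run Algorithm 1 on $(\lambda_{\mathcal Z_j},\mathcal V_{\mathcal Z_j})$ with $k=0$, $\eta=\frac1{10}$, budget $10\cdot2^i$ and confidence parameter $\delta/(4i^2j^2)$. Stop once
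> $$\max_v\Big[\|f_v\|_\lambda\big(2\hat s\sqrt{L/n'}+\sigma\sqrt{p_v}\big)+B\,\mathsf T_{p_v}(f_v)\Big]\le\epsilon_j .$$
> 2. Form $\mathcal Z_{j+1}$ by removing each $z$ with $W^{(\phi(z')-\phi(z))}>2\epsilon_j$ for some $z'\in\mathcal Z_j$.
>
> **Return** any remaining item $\hat z$.

**Theorem 4.** *Suppose that $h\le\epsilon\le B$ and $(\gamma\|\theta_*\|^2+h^2)\rho^*\le1/256$. With probability at least $1-\delta$, Algorithm 2 returns $\hat z$ with $\mu_{\hat z}\ge\max_z\mu_z-\epsilon-2h$ after*
$$\widetilde O\big((1+\sigma^2\rho^*+\rho_\mu)\log(2|\mathcal Z|/\delta)\log(2B/\epsilon)\big)$$
*pulls. Here $\widetilde O$ hides only doubly logarithmic factors.*

Theorem 4 of Camilleri et al. (2021) has $B^2\rho^*$ in place of $\rho_\mu$, under a related but not identical condition on the bias.

To see the difference, take (6) with $K=1$, $\gamma=0$ and $\mathcal Z=\{v_1,\dots,v_N\}$. For $|S|\ge2$, the design $\lambda_S$ is uniform on the groups in $S$. Thus $V_S=2|S|$, $\Lambda_S=|S|$ and $\|\mu\|^2_{\lambda_S}\le1/|S|$, which gives $\rho_\mu\le2/\epsilon^2+N/\epsilon$. If all gaps are at most $2\epsilon$, then $\rho^*\ge N/(8\epsilon^2)$. For $N=1/\epsilon$, the bound falls from order $\epsilon^{-3}$ to order $\epsilon^{-2}$.

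## 4 Related work

The problem, the functions $f_v$ and the use of one robust estimate per direction come from Camilleri et al. (2021).

**Adaptive sampling.** The closest antecedent of our separation is Heinrich (2023). He proved a polynomial gap between adaptive and non-adaptive randomized algorithms for computing the row means of an array, using a first stage that estimates norms. The instance in Theorem 3 is of his type. Theorem 1 treats arbitrary signed and overlapping functionals, for which there are no rows to allocate samples to.

Mixture proposals for importance sampling are optimized by He and Owen (2014) and learned online by Borsos et al. (2019). Demange-Chryst et al. (2022) combine them with control variates to reduce a weighted sum of variances over several expectations. We are not aware of an earlier simultaneous finite-sample bound of the form of Theorem 1.

**Heteroskedastic designs.** Weltz et al. (2023) learn variances of the form $x^\top\Sigma x$ and nearly match the known-variance design, with an additive cost of order at least $d^2$. Zhao et al. (2026) study linear bandits with known variances. We assume no model for the variances and pay nothing for the dimension. Our benchmark is in turn the average variance under a given $\lambda$, which can be weaker than the best design for the true variances.

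**Kernel bandits.** Maran and Szepesvári (2026) reduce the amplification of $h$ for structured kernels, and Ma and Scarlett (2026) prove general regret lower bounds. We claim no improvement on either question. Gaussian widths appear in finite-dimensional design in Katz-Samuels et al. (2020) and Maiti et al. (2026).

**Tools.** Length-squared sampling goes back to Frieze et al. (2004). Inequality (2) is the optimality condition of the log-optimal portfolio (Cover, 1984). Step 3 is a residual-weighted version of multi-rate Soft-Bayes (Orseau et al., 2017). The arsinh estimate adapts the exponential-moment argument of Catoni (2012). Step 1 uses the weighted least squares of Cohen and Migliorati (2017). Chaining of robust mean estimates is due to Bartl and Mendelson (2025).

## 5 Conclusion

One pilot batch lets a continuous design be implemented at its average residual variance, for all directions together and with no condition on the dimension. Three limitations remain. The constant in $p_v$ is large, and we have not optimized it. The remainder is shown to be necessary on a family of instances, not on each instance. Finally, the running time is still linear in $|\mathcal V|$.

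# Appendix

## Outline

Appendix A proves Theorem 1, with one lemma for each stage of Algorithm 1. Appendix B proves Corollary 1, Appendix C the lower bounds, and Appendix D the pure exploration result.

## A Concentration of PRIPS, Proof of Theorem 1

The operators $\mathbb E_\lambda,\mathbb E_\kappa,\mathbb E_q$ integrate over a fresh pair $(x,y)$ with the data held fixed. By construction,
$$\omega\le2,\qquad\omega\|\psi\|^2\le2k,\qquad\mathbb E_\kappa[\omega Y]=\mathbb E_\lambda Y,\qquad n\ge\eta\tau/2,\qquad\sum_ve^{-L_v}\le e^{-\ell}.$$

Define
$$\mathsf N_v(Y)=\sup\big\{\mathbb E_\lambda[|f_vY|e]:\ 0\le e\le1,\ \mathbb E_\kappa e\le p_v/2\big\}.$$
This is a seminorm that is monotone in $|Y|$, and
$$\mathsf N_v(Y)\le\min\Big\{\mathsf T_{p_v}(f_vY),\ \ \|f_v\|_\lambda\|Y\|_\lambda,\ \ \sqrt{p_v\,\mathbb E_\lambda[\omega f_v^2Y^2]}\Big\}. \tag{7}$$
The first bound uses $\lambda\le2\kappa$. The other two are Cauchy–Schwarz under $\lambda$ and under $\kappa$.

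### A.1 The fit

**Lemma 1.** *With probability at least $1-2e^{-\ell}$, we have $\|r\|_\lambda\le(1+\eta)s$ and $\mathsf N_v(r)\le\mathrm{Rem}_v$ for all $v$.*

*Proof.* Let $u$ be the $L_2(\lambda)$ projection of $\mu$ onto $U$, and let $\tilde u$ be the median before clipping. We first show that, with the stated probability,
$$\|\tilde u-u\|_\lambda\le\eta s,\qquad\mathsf N_v(\tilde u-u)\le\eta\|f_v\|_\lambda(b+\sigma\sqrt{p_v})\quad\text{for all }v. \tag{8}$$
If $k=0$, then $\tilde u=u=0$. Otherwise, for $c$ small enough, the hypothesis on $k$ gives
$$m\ge\max\{2^{15}k/\eta^2,\ 16k\log(16k)\}.$$
Put $\zeta=\sqrt{8k/m}$, so that $64\zeta\le\eta$.

*One block.* Let $\hat G=\frac1m\sum_i\omega(x_i)\psi(x_i)\psi(x_i)^\top$ and $\mathcal A=\{\hat G\succeq I/2\}$. We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $k\times k$ matrices have norm at most $R$ and their sum has mean $mI$, then the sum has an eigenvalue below $m/2$ with probability at most $ke^{-m/(8R)}$. With $R=2k$, this gives $\mathbb P(\mathcal A^c)\le1/16$.

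On $\mathcal A$, the block's fit satisfies $\hat u-u=\psi^\top\hat G^{-1}(a+a')$, where
$$a=\frac1m\sum_i\omega(x_i)(\mu_{x_i}-u(x_i))\psi(x_i),\qquad a'=\frac1m\sum_i\omega(x_i)\xi_i\psi(x_i).$$
The summands are centered. Hence $\mathbb E\|a\|^2\le2kb^2/m$ and $\mathbb E\|a+a'\|^2\le2ks^2/m$, and therefore
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat u-u\|_\lambda\big]\le\zeta s,\qquad\mathbb E\big[\mathbf 1_{\mathcal A}\mathsf N_v(\psi^\top\hat G^{-1}a)\big]\le\zeta\|f_v\|_\lambda b .$$

Given the arms of the block, $a'$ is centered with covariance at most $2\sigma^2\hat G/m$. On $\mathcal A$, the conditional second moment of $\psi(x)^\top\hat G^{-1}a'$ is thus at most $4\sigma^2\|\psi(x)\|^2/m\le\zeta^2\sigma^2/\omega(x)$. The third bound in (7) and Jensen's inequality give
$$\mathbb E\big[\mathbf 1_{\mathcal A}\mathsf N_v(\psi^\top\hat G^{-1}a')\big]\le\zeta\sigma\sqrt{p_v}\,\|f_v\|_\lambda .$$

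*The median.* Let $(\mathsf N,Q)$ be either $(\|\cdot\|_\lambda,\ s)$ or $(\mathsf N_v,\ \|f_v\|_\lambda(b+\sigma\sqrt{p_v}))$. Call a block good if $\mathsf N(\hat u-u)\le16\zeta Q$. By Markov's inequality, a block is good with probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ blocks are good except with probability $e^{-J/32}\le e^{-L}$.

At each $x$, at least $J/2$ of the fits satisfy $|\hat u_j(x)-u(x)|\ge|\tilde u(x)-u(x)|$. At least $J/4$ of these are good, so pointwise
$$|\tilde u-u|\le\frac4J\sum_{j\text{ good}}|\hat u_j-u| .$$
Since $\mathsf N$ is a monotone seminorm, $\mathsf N(\tilde u-u)\le64\zeta Q\le\eta Q$. A union bound proves (8), because $(1+|\mathcal V|)e^{-L}\le2e^{-\ell}$.

*Clipping.* We have $|\mu-g|\le\min\{2B,|\mu-\tilde u|\}$. Hence
$$\|r\|_\lambda^2\le\bar\sigma^2+(b+\eta s)^2\le(1+\eta)^2s^2 .$$
Also $\mathsf N_v(r)\le\mathsf T_{p_v}(f_v\xi)+\mathsf N_v(\mu-g)$. By (7), the last term is at most $2B\,\mathsf T_{p_v}(f_v)$. By (7) and (8), it is also at most
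$$\mathsf N_v(\mu-u)+\mathsf N_v(\tilde u-u)\le\|f_v\|_\lambda(2b+\sigma\sqrt{p_v}).\qquad\square$$

### A.2 The scale

**Lemma 2.** *Given $g$, with probability at least $1-2e^{-\ell}$, we have $\hat s^2\le\|r\|_\lambda^2/(1-2\eta)$ and $\mathbb E_\kappa Z\le1$.*

*Proof.* Let $H(t)=\mathbb E_\kappa Z_t$, and let $\hat H(t)$ be the sample mean. Both are continuous and nonincreasing on $[0,\infty)$ and tend to zero.

If $H(t)\le1$, then $Z_t\in[0,M]$ has variance at most $M$. By Bernstein's inequality, a deviation of $\hat H(t)$ from $H(t)$ by at least $\eta$ in a given direction has probability at most $e^{-n\eta^2/(3M)}=e^{-\ell}$.

At $t_1=\|r\|_\lambda^2/(1-2\eta)$ we have $H(t_1)\le1-2\eta$. So except with probability $e^{-\ell}$, we have $\hat H(t_1)\le1-\eta$ and hence $\hat s^2\le t_1$.

If $H(0)\le1$, the second claim is immediate. Otherwise choose $t_0$ with $H(t_0)=1$. Except with probability $e^{-\ell}$, we have $\hat H(t_0)>1-\eta$. Then $\hat s^2>t_0$ and $H(\hat s^2)\le1$. $\square$

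### A.3 The reweighting

**Lemma 3.** *Condition on Steps 1 and 2, and suppose that $\mathbb E_\kappa Z\le1$. With probability at least $1-2e^{-\ell}$, every $v$ with $\|f_v\|_\lambda>0$ satisfies*
$$\frac1n\sum_{i=1}^n\mathbb E_\kappa\Big[\frac{X_{i,v}}{1+\beta_vX_{i,v}}\Big]\le1+2\eta. \tag{9}$$

*Proof.* Write $\hat X_{i,v}=X_{i,v}(x_i,y_i)$ and $\tilde w_{i,v}=w_{i,v}\beta_v/(1+\beta_v)$. By the definition of $F_i$,
$$\sum_v(w_{i+1,v}-w_{i,v})=\sum_v\tilde w_{i,v}(\hat X_{i,v}-1)\le\big(Z(x_i,y_i)-1\big)\sum_v\tilde w_{i,v}.$$
The right side has nonpositive conditional mean, so $\mathbb E\sum_vw_{n+1,v}\le1$. By Markov's inequality, this sum is at most $e^\ell$ except with probability $e^{-\ell}$. In that case, for all $v$,
$$\sum_i\log(1+\beta_v\hat X_{i,v})\le L_v+n\beta_v. \tag{10}$$

Now fix $v$ and let $a_i=\mathbb E_\kappa[\beta_vX_{i,v}/(1+\beta_vX_{i,v})]$. This number is determined by the observations before the $i$-th. The conditional mean of $e^{a_i}/(1+\beta_v\hat X_{i,v})$ is $e^{a_i}(1-a_i)\le1$. The product of these ratios over $i$ is therefore at most $e^{L_v}$, except with probability $e^{-L_v}$. Together with (10), this gives
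$$\sum_ia_i\le2L_v+n\beta_v=n\beta_v(1+2\eta).$$
Divide by $n\beta_v$ and take a union bound over $v$. $\square$

### A.4 The second batch

**Lemma 4.** *Condition on the first batch, and suppose that $\mathbb E_\kappa Z\le1$ and that (9) holds. With probability at least $1-2e^{-\ell}$, for all $v$,*
$$|W^{(v)}-\mathbb E_\lambda[f_v\mu]|\le(1+2\eta)\,\hat s\,\|f_v\|_\lambda\sqrt{2L_v/n'}+\mathsf N_v(r).$$

*Proof.* The case $\|f_v\|_\lambda=0$ is trivial. If $\hat s=0$, then $Z=M\mathbf 1\{r\ne0\}$, so $\mathbb P_\kappa(r\ne0)\le1/M\le p_v/2$. The error is then $|\mathbb E_\lambda[f_vr]|\le\mathsf N_v(r)$.

In the remaining case, write $f,\alpha,\beta,X_i$ for $f_v,\alpha_v,\beta_v,X_{i,v}$. All weights in Step 3 are positive, so $F_i>0$ wherever $f\ne0$. Thus $Y=fr/F$ satisfies $\mathbb E_qY=\mathbb E_\lambda[fr]$.

Put $\Psi=\mathbb E_q[\sqrt{1+\alpha^2Y^2}-1]$. Since $e^{\pm\operatorname{arsinh}t}=\sqrt{1+t^2}\pm t$,
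$$\mathbb E_qe^{\pm\operatorname{arsinh}(\alpha Y)}=1+\Psi\pm\alpha\mathbb E_qY\le e^{\Psi\pm\alpha\mathbb E_qY}.$$
By Chernoff's method, except with probability $2e^{-L_v}$,
$$|W^{(v)}-\mathbb E_\lambda[f\mu]|\le\frac{L_v}{\alpha n'}+\frac\Psi\alpha. \tag{11}$$

The map $t\mapsto\sqrt{t^2+a^2}-t$ is convex, and it is at most $\min\{a^2/(2t),|a|\}$ for $t\ge0$. Therefore
$$\Psi=\mathbb E_\lambda\Big[\sqrt{F^2+\alpha^2f^2r^2}-F\Big]\le\frac1n\sum_i\mathbb E_\lambda\min\Big\{\frac{\alpha^2f^2r^2}{2F_i},\ \alpha|fr|\Big\}. \tag{12}$$

Let $\mathcal B_i=\{\beta X_i>\eta\}\cup\{Z=M\}$ and $e=\frac1n\sum_i\mathbf 1_{\mathcal B_i}$. Markov's inequality, applied to (9) and to $\mathbb E_\kappa Z\le1$, gives
$$\mathbb E_\kappa e\le\frac{\beta(1+\eta)(1+2\eta)}\eta+\frac1M\le\frac{5L_v}{\eta^2n}\le\frac{p_v}2 .$$
On $\mathcal B_i$ we use the second entry of the minimum in (12). These terms sum to $\alpha\mathbb E_\lambda[|fr|e]\le\alpha\mathsf N_v(r)$.

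Off $\mathcal B_i$ we use the first entry. There $Z=\omega r^2/\hat s^2$, so
$$\frac{\omega f^2r^2}{F_i}=\hat s^2\|f\|_\lambda^2X_i\le(1+\eta)\hat s^2\|f\|_\lambda^2\frac{X_i}{1+\beta X_i}.$$
Taking $\mathbb E_\kappa$ and applying (9), we obtain
$$\Psi\le\tfrac12(1+\eta)(1+2\eta)\alpha^2\hat s^2\|f\|_\lambda^2+\alpha\mathsf N_v(r).$$

Substitute this and the value of $\alpha$ into (11), and use $\frac12(1+(1+\eta)(1+2\eta))\le1+2\eta$. A union bound over $v$ finishes the proof. $\square$

### A.5 Completing the proof

The conclusions of Lemmas 1–4 hold together with probability at least $1-8e^{-\ell}=1-\delta$. We have $n'\ge(1-3\eta)\tau$, and
$$\frac{(1+2\eta)(1+\eta)}{\sqrt{(1-2\eta)(1-3\eta)}}\le1+8\eta\qquad\text{for }0\le\eta\le\tfrac1{10}.$$
Indeed, the left side is convex, as a product of positive increasing convex functions, and the inequality holds at both endpoints. Consequently
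$$|W^{(v)}-\mathbb E_\lambda[f_v\mu]|\le(1+8\eta)\,s\,\|f_v\|_\lambda\sqrt{2L_v/\tau}+\mathrm{Rem}_v. \tag{13}$$

It remains to bound the bias. With $a=A^{-1}v$,
$$\langle\theta_*,v\rangle=\mathbb E_\lambda[f_v\langle\theta_*,\phi\rangle]+\gamma\langle\theta_*,a\rangle,\qquad\|v\|_{A^{-1}}^2=\|f_v\|_\lambda^2+\gamma\|a\|^2 .$$
Cauchy–Schwarz then gives
$$|\mathbb E_\lambda[f_v\mu]-\langle\theta_*,v\rangle|\le h\|f_v\|_\lambda+\gamma\|\theta_*\|\|a\|\le\|v\|_{A^{-1}}\sqrt{h^2+\gamma\|\theta_*\|^2}. \tag{14}$$
Adding (13) and (14) proves Theorem 1. $\square$

## B Gaussian width, Proof of Corollary 1

Talagrand's majorizing measure theorem (Talagrand, 2014) provides sets $\mathcal V_j\subseteq\mathcal V$ with $|\mathcal V_j|\le2^{2^j}$ and points $v_j\in\mathcal V_j$ such that, for all $v\in\mathcal V$,
$$\sum_{j\ge0}2^{j/2}\|v-v_j\|_{A^{-1}}\le C\,\mathbb E\max_{v'}G_{v'} .$$
Let $j_0$ be the least integer with $2^{j_0}\ge\ell$, and let $j_1\ge j_0$ be the least with $2^{2^{j_1}}\ge|\mathcal V|$. Then $2^{j_1}\lesssim L$, and we may take $v_{j_1}=v$.

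Each $v$ is the sum of the link $v_{j_0}$ at level $j_0$ and the links $v_j-v_{j-1}$ at levels $j_0<j\le j_1$. Level $j$ has at most $2^{2^{j+1}}$ links. Give each of them weight $2^{-j}2^{-2^{j+1}}$, treating links at different levels as distinct directions. The weights sum to at most one, and a link $a$ at level $j$ has $L_a\le4\cdot2^j$.

Run Algorithm 1 on the links with $\eta=1/10$, and let $W^{(v)}$ be the sum of the estimates along the chain of $v$. Along any chain,
$$\sum_a\|a\|_{A^{-1}}\sqrt{L_a}\lesssim\Gamma,\qquad\sum_ap_a\lesssim L/\tau,\qquad\|f_a\|_\infty\le2\Lambda .$$
By (3),
$$\mathrm{Rem}_a\le\sigma\sqrt{p_a}\,\|a\|_{A^{-1}}+2B\min\{\sqrt{p_a}\,\|a\|_{A^{-1}},\ 2\Lambda p_a\}.$$
Since $f_v$ is linear in $v$, summing (13) along the chain bounds $|W^{(v)}-\mathbb E_\lambda[f_v\mu]|$. Use $s\le\sigma+b$, and then apply (14) once, to $v$. $\square$

## C Lower bounds, Proofs of Theorems 2 and 3

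### C.1 Proof of Theorem 2

For $\gamma=0$ we have $\|f_v\|_\lambda=\|v\|_{A^{-1}}$. Put $a=\bar\sigma/\|v\|_{A^{-1}}$ and $t=za/\sqrt\tau$. Take $\theta_*=\pm tA^{-1}v$, with responses
$$y=f_v(x)(\pm t+a\varepsilon),\qquad\varepsilon\sim\mathcal N(0,1).$$
These instances have the stated average variance and the stated $\|\mu\|_\lambda$. Their targets are $\pm z\bar\sigma\|v\|_{A^{-1}}/\sqrt\tau$, so any estimate with smaller error than claimed has the correct sign.

Whichever arms are pulled, the responses can be simulated from $\tau$ independent $\mathcal N(\pm t,a^2)$ variables. By the Neyman–Pearson lemma, every test of the sign has average error probability at least $\mathbb P(\mathcal N(0,1)>t\sqrt\tau/a)=\mathbb P(\mathcal N(0,1)>z)$. $\square$

### C.2 Proof of Theorem 3

*Upper bounds.* Take $\lambda$ uniform and $\gamma=k=0$. Then $\|v_j\|^2_{A^{-1}}=\|f_{v_j}\|_\infty=N$, $s^2\le K/N$ and $L\lesssim l$. So (5) gives the sequential rate. Bound (1) with $\gamma\downarrow0$ gives the one-batch rate. If its condition on $\tau$ fails, that rate is at least a constant and the estimate zero suffices.

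*Reduction to testing.* In each case below we give two product priors supported on (6). They differ only on one group $j$, whose coordinates are i.i.d. with mean $0$ under the first prior and mean $\epsilon\ge l/(8\tau)$ under the second. Let $P_0,P_1$ be the resulting laws of the transcript.

By Hoeffding's inequality, the mean of group $j$ is within $\epsilon/6$ of its expectation except with probability $2e^{-d\epsilon^2/(72N)}\le\delta$. A procedure that guarantees error $\epsilon/4$ therefore yields a test with both error probabilities at most $2\delta$. The Bretagnolle–Huber inequality states that these probabilities sum to at least $\frac12e^{-\mathrm{KL}(P_0\|P_1)}$. It forces
$$\mathrm{KL}(P_0\|P_1)\ge\log\frac1{8\delta}\ge\frac l2 .$$

By the chain rule, this divergence is at most $\mathbb E_0n_j$ times the divergence between the two laws of one coordinate, where $n_j$ counts pulls in group $j$. Repeated pulls contribute nothing. In each case we make the divergence at most $l/4$, which rules out error $\epsilon/4$.

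*Leading term.* Under the first prior, fill groups $1,\dots,K$ with fair signs and the other groups with zeros. Choose $j\le K$ with $\mathbb E_0n_j\le\tau/K$. Under the second prior, give the signs in group $j$ mean $\epsilon=\frac12\sqrt{Kl/\tau}\le\frac12$. The divergence per coordinate is $-\frac12\log(1-\epsilon^2)\le\epsilon^2$, so the total is at most $l/4$.

*Remainder.* Let the first prior be $\theta_*=0$, and choose $j$ with $\mathbb E_0n_j\le\tau/N$. Under the second prior, group $j$ has Bernoulli$(\epsilon)$ coordinates, with $\epsilon=Nl/(8\tau)\le\frac18$. The divergence per coordinate is $-\log(1-\epsilon)\le2\epsilon$, so the total is at most $l/4$.

*One batch.* The counts do not depend on $\theta_*$, so we may first choose $j$ with $\mathbb En_j\le\tau/N$. Put zeros outside group $j$. Inside it, put signs with mean $0$ or $\epsilon=\frac12\sqrt{Nl/\tau}\le\frac12$. The divergence is again at most $l/4$. $\square$

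## D Pure exploration, Proof of Theorem 4

Since $\sum_{i,j}1/(4i^2j^2)<1$, the conclusions of Lemmas 1–4 hold in every call to Algorithm 1 with probability at least $1-\delta$. We work on this event.

With $k=0$ we have $r=y$, so (3) and (7) give $\mathsf N_v(r)\le\sigma\sqrt{p_v}\|f_v\|_\lambda+B\,\mathsf T_{p_v}(f_v)$. By Lemma 4, the stopping rule ensures $|W^{(v)}-\mathbb E_\lambda[f_v\mu]|\le\epsilon_j$ in round $j$.

*Correctness.* We show by induction that $z_*\in\mathcal Z_j$ and that $\Delta_z\le8\epsilon_j$ on $\mathcal Z_j$. For $j=1$, we have $\Delta_z\le2B+2h\le8\epsilon_1$.

Suppose that the claim holds for a round $j$ that is executed. Then $\Delta_{\mathcal Z_j}\le8\epsilon_j$, so $V_{\mathcal Z_j}\le256\epsilon_j^2\rho^*$. By (14) and the hypothesis, the bias is at most $\epsilon_j$. Every estimate is therefore within $2\epsilon_j$ of its target. Hence $z_*$ survives, and each survivor has $\Delta_z\le4\epsilon_j=8\epsilon_{j+1}$.

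At termination $\Delta_{\hat z}\le\epsilon$, and Assumption 1 gives $\mu_{\hat z}\ge\max_z\mu_z-\epsilon-2h$.

*Number of pulls.* In round $j$, let $S=\mathcal Z_j$. Lemma 2 gives $\hat s\lesssim\sigma+\|\mu\|_{\lambda_S}$. By (3), at budget $\tau$ the left side of the stopping rule is at most a constant times
$$(\sigma+\|\mu\|_{\lambda_S})\sqrt{\frac{V_SL}\tau}+B\min\Big\{\frac{\Lambda_SL}\tau,\sqrt{\frac{V_SL}\tau}\Big\},\qquad L\le\log\frac{32i^2j^2|\mathcal Z|^2}\delta .$$
Since $\epsilon_j\ge\Delta_S/8$, the rule is met once $\tau\ge CL(1+\sigma^2\rho^*+\rho_\mu)$. The budgets double, so a round costs at most twice its last call, and $i$ is logarithmic in that budget. There are at most $\log_2(8B/\epsilon)$ rounds, which gives the stated bound. $\square$
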